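# The price of an unknown scedastic function: minimax limits for robust Breusch-Pagan tests under a Gaussian design

Claude

*Autonomous unpublished manuscript*

## Abstract

The Breusch-Pagan test-statistic and its robust $\beta$-score versions (Martín, 2023) do not depend on the scedastic function $h$. We determine how much heteroscedasticity any test needs when $h$ is only known to be monotone. The regression has $r$ independent standard normal covariates, with $2\le r\le n/\log^2 n$. The level must hold for i.i.d. errors whose law is an $\varepsilon$-contaminated normal, so that $\varepsilon=1$ allows every law, and power is required under normal errors. With heteroscedasticity measured by a truncated mean square of $\log h$, the minimax separation rate is

$$\min\left\{\frac{r\log\log n+\sqrt{r\log n\,\log\log n}}{n},\quad \frac{r^{1/4}}{\sqrt{n\log n}},\quad \frac1{\sqrt n}+\varepsilon\right\}.$$

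For fixed $r$, every $\beta$-score test needs a separation of order at least $(n\log n)^{-1/2}$, roughly the square root of the optimum. For $\varepsilon=1$ and $r\ge n^{2/3}$, a test-statistic of Koenker's type is rate optimal. Giving up normality leaves the rate unchanged if and only if $r=O(\sqrt n/\log\log n)$.

**JEL CLASSIFICATION**: C12, C14, C21.

## 1 Introduction

Breusch and Pagan (1979) modelled the error variances of a linear regression as $\sigma^2h(z_i^T\alpha)$ and found that the Lagrange multipliers (LM) test of $\alpha=0$ is the same for all smooth $h$. Koenker (1981) removed the normality assumption by studentizing. Protection against outliers has been sought by deleting observations (Berenguer-Rico and Wilms, 2021) and by comparing trimmed scales (El-Kotory and Ebrahim, 2026). Martín (2023) used the density power divergence (DPD) of Basu et al. (1998) to obtain the Breusch-Pagan and Koenker $\beta$-score tests. They aim at three properties together: invariance with respect to $h$, validity without normality, and resistance to outliers.

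Their efficiency is computed along Pitman alternatives, with $h$ and the number $r$ of covariates fixed. A user who does not know $h$ needs a guarantee that is uniform in $h$. We find the best such guarantee over monotone scedastic functions, up to constants, for a Gaussian design and normal alternatives. The lower bound covers all tests, and one test attains it. The $\beta$-score tests turn out to be improvable by a power of $n$ when $r$ is fixed. When $r$ is large and the error law is unknown, the rate of an LM-type quadratic form cannot be improved. Furthermore, the three properties interact: robustness has no cost in rate for $h=\exp$, but it can cost a power of $n$ when $h$ is unknown.

Three earlier papers are closest to this one. Kotekal and Kundu (2025) obtained minimax rates for heteroscedasticity with one covariate. For arbitrary variance profiles they showed that normality allows detection at the rate $n^{-1/2}$ when the mean is smooth enough, and that an unknown error law allows no detection. The third term of our rate carries this phenomenon over to contamination neighbourhoods. Wei et al. (2019) found the rate $\sqrt{\log n}/n$ for testing a constant Gaussian mean against a monotone one when the ordering is known. We borrow their idea of a sparse prior over geometric scales (see also Baraud, 2002) and find the cost of an unknown ordering. Diakonikolas et al. (2023) showed that noisy Gaussian halfspaces of mass $p$ can be learned from about $r/p$ observations, while statistical query and low-degree methods need about $\sqrt r/p^2$. Our step alternatives are a variance analogue of theirs. Their bounds anticipate the powers of $n$ and $r$ in our first two terms, but they neither determine the logarithms nor treat general monotone functions. In other related work, Ingster et al. (2010) treated a linear mean, and Lin et al. (2018) treated single-index models with the signal measured through the inverse regression curve. To our knowledge, the rate for an unknown monotone scedastic function has not been determined before, even for $r=2$ and normal errors.

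Section 2 sets up the problem and Section 3 states the results. The optimal test is derived in Section 4. Section 5 compares the rate with that of the multiplicative model, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model and testing specifications

We observe i.i.d. pairs $(z_i,Y_i)$, $i=1,\dots,n$, with

$$Y_i=x_i^Tb+\xi_i,\qquad x_i=(1,z_i^T)^T,\qquad z_i\sim\mathcal N(0,I_r),$$

where $b\in\mathbb R^{r+1}$ is unknown. We write $L=\log n$ and $\ell=\log\log n$, and we assume throughout that

$$2\le r\le n/L^2. \tag{1}$$

**Definition 1.** For $\varepsilon\in[0,1]$, the null hypothesis $\mathcal P_0(\varepsilon)$ states that $\xi_i$ is independent of $z_i$ and has law $(1-\varepsilon)\mathcal N(0,\sigma^2)+\varepsilon G$, for some $\sigma>0$ and some distribution $G$.

Thus $\mathcal P_0(0)$ is the null hypothesis of Breusch and Pagan, and $\mathcal P_0(1)$ is that of Koenker without moment conditions.

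**Definition 2.** For $\rho>0$, the alternative $\mathcal P_1(\rho)$ states that $\xi_i\mid z_i\sim\mathcal N(0,\sigma^2h(z_i^T\alpha))$. Here $h>0$ is monotone and twice continuously differentiable, $h(0)=1$, $h'(0)\neq0$, and

$$\delta(h,\alpha):=\mathrm E\min\{1,\log^2h(z_i^T\alpha)\}\ge\rho .$$

The risk of a test $\phi$ is

$$\mathcal R(\phi;\varepsilon,\rho)=\sup_{P\in\mathcal P_0(\varepsilon)}\mathrm E_P\phi+\sup_{P\in\mathcal P_1(\rho)}\mathrm E_P(1-\phi).$$

We recall the tests of Martín (2023). For $\beta>0$, the minimum DPD estimator $(\tilde b,\tilde\sigma)$ minimizes

$$\sigma^{-\beta}\Big\{(1+\beta)^{-1/2}-\tfrac{1+\beta}{\beta}W_n(b,\sigma)\Big\},\qquad W_n(b,\sigma)=\frac1n\sum_{i=1}^ne^{-\beta(Y_i-x_i^Tb)^2/(2\sigma^2)}. \tag{2}$$

For $\beta=0$ it is the normal maximum likelihood estimator. Let $v_\beta(y)=(y^2-1)e^{-\beta y^2/2}+\beta(1+\beta)^{-3/2}$, let $v$ have entries $v_\beta((Y_i-x_i^T\tilde b)/\tilde\sigma)$, and let $\Pi$ be the projection on the column space of the design matrix. The Breusch-Pagan and Koenker $\beta$-score test-statistics are

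$$R_{n,\beta}=\frac{v^T\Pi v}{\frac{2(2\beta^2+1)}{(2\beta+1)^{5/2}}-\frac{\beta^2}{(\beta+1)^3}},\qquad Q_{n,\beta}=\frac{v^T\Pi v}{v^Tv/n}.$$

For fixed $r$, Martín (2023) shows that both converge in law to $\chi^2_r$ under homoscedastic normal errors.

We denote by $\varphi$ and $\bar\Phi$ the standard normal density and upper tail. Let $\zeta,\zeta'$ be jointly standard normal with correlation $t$. The covariance of $1\{\zeta>\tau\}$ and $1\{\zeta'>\tau'\}$ has the sign of $t$, and for $\tau=\tau'$ it equals (Plackett, 1954)

$$K_\tau(t)=\frac1{2\pi}\int_0^t\frac{e^{-\tau^2/(1+y)}}{\sqrt{1-y^2}}\,dy. \tag{3}$$

With $t_+=\max(t,0)$, Gaussian hypercontractivity (Nelson, 1973) gives

$$P(\zeta>\tau,\ \zeta'>\tau')\le\{\bar\Phi(\tau)\bar\Phi(\tau')\}^{1/(1+t_+)}. \tag{4}$$

## 3 Main theoretical results

Let

$$\psi_1=\frac{r\ell+\sqrt{r\ell L}}{n},\qquad \psi_2=\frac{r^{1/4}}{\sqrt{nL}},\qquad\psi_3=\frac1{\sqrt n}+\varepsilon,\qquad\psi(\varepsilon)=\min\{\psi_1,\psi_2,\psi_3\}.$$

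**Theorem 1.** For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $r$ satisfying (1) and all $\varepsilon\in[0,1]$, every test $\phi$ has

$$\mathcal R(\phi;\varepsilon,c\,\psi(\varepsilon))\ge1-\gamma .$$

Appendix A contains the proof. It uses only $b=0$ and scedastic functions with $\sup h/\inf h\le3/2$.

**Theorem 2.** For every $\gamma\in(0,1)$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, all $r$ satisfying (1) and all $\varepsilon\in[0,1]$, the test $\phi^*$ of Section 4 has

$$\mathcal R(\phi^*;\varepsilon,C\psi(\varepsilon))\le\gamma .$$

The construction of $\phi^*$ uses only $n$, $r$, $\varepsilon$ and $\gamma$.

Hence $\psi(\varepsilon)$ is the minimax separation rate. With $r_*=\{n/(\ell^2L)\}^{2/3}$, its order under the two classical null hypotheses is as follows.

| Number of covariates | Normal errors, $\varepsilon=0$ | Arbitrary errors, $\varepsilon=1$ |
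|---|---|---|
| $2\le r\le L/\ell$ | $\sqrt{r\ell L}/n$ | $\sqrt{r\ell L}/n$ |
| $L/\ell\le r\le\sqrt n/\ell$ | $r\ell/n$ | $r\ell/n$ |
| $\sqrt n/\ell\le r\le r_*$ | $n^{-1/2}$ | $r\ell/n$ |
| $r_*\le r\le n/L^2$ | $n^{-1/2}$ | $r^{1/4}/\sqrt{nL}$ |

**Corollary 3.** Along sequences satisfying (1), $\psi(1)/\psi(0)$ is bounded if and only if $r=O(\sqrt n/\ell)$. If $r\ell/\sqrt n\to\infty$, then $\psi(\varepsilon)/\psi(0)$ is bounded if and only if $\varepsilon=O(n^{-1/2})$.

**Proof.** If $r=O(\sqrt n/\ell)$, then $\psi_1=O(n^{-1/2})$, so $\psi_3$ does not affect the order. Along any subsequence with $r\ell/\sqrt n\to\infty$, both $\sqrt n\psi_1$ and $\sqrt n\psi_2$ diverge, while eventually $\psi(0)=n^{-1/2}$. ∎

The next result, proved in Appendix B, compares the $\beta$-score tests with the optimum.

**Theorem 4.** Fix $r$ and $\beta\ge0$, and let $\rho_n=o((nL)^{-1/2})$. There are alternatives in $\mathcal P_1(\rho_n)$ along which $R_{n,\beta}$ and $Q_{n,\beta}$ converge in law to the central $\chi^2_r$. Along them, the power of both tests tends to the nominal level.

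Up to logarithms, these tests need at least $\rho^{-2}$ observations where $\rho^{-1}$ suffice. There is no conflict with their Pitman efficiency, because $h$ here varies with $n$.

One may try to repair the loss with other scores, or with further auxiliary regressors as in White (1980). Say that a statistic has *order* $D$ if it is a sum of functions, each depending on at most $D$ of the pairs $(z_i,Y_i)$ and square integrable under the null law considered. Every quadratic form with a non-random matrix in sums of such scores has order 2, when the nuisance parameters are known.

**Theorem 5.** For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $r$ satisfying (1), $\varepsilon\in[0,1]$ and $1\le D\le r/(8L^3)$. There are $P_0\in\mathcal P_0(\varepsilon)$ and a mixture $\bar P$ of sample laws from $\mathcal P_1(c\min\{\psi_2,\psi_3\})$ such that every statistic $T$ of order $D$ satisfies

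$$|\mathrm E_{\bar P}T-\mathrm E_{P_0}T|\le\gamma\sqrt{\mathrm{Var}_{P_0}T}.$$

The proof, in Appendix C, uses the low-degree method (Hopkins, 2018; Brennan et al., 2021). The rate $\min\{\psi_2,\psi_3\}$ is attained by the tests $T_2$ and $T_3$ below, which run in polynomial time. Theorem 5 is not a lower bound for all polynomial-time tests.

## 4 Derivation of the rate-optimal test

Put $\eta=\gamma/6$. Constants $c,C$ depend only on $\gamma$ and may change between occurrences, and $n$ exceeds a threshold that depends only on $\gamma$. We use the bounded score $\cos$, whose mean under a normal law is explicit, as in the characteristic function estimators of Cai and Jin (2010).

Let $m=\lfloor n/7\rfloor$. Three disjoint blocks of $m$ observations deal with the nuisance parameters.

1. On the first block, compute a least absolute deviations estimator $\check b$.
2. On the second, let $\hat q$ be the $\lceil0.9m\rceil$-th smallest value of $|Y_i-x_i^T\check b|$. Put $\omega=1/(2\hat q)$, or $\omega=1$ if $\hat q=0$.
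3. On the third, let $\check U_i=\omega(Y_i-x_i^T\check b)$. Obtain $\hat b$ by adding $\sum z_i\sin\check U_i\big/\big(\omega\sum\cos\check U_i\big)$ to the slopes of $\check b$.

Ratios with a null denominator are set to zero. Write $\omega(\hat b-b)=(\theta_0,\theta^T)^T$. Under an alternative, define

$$u=\alpha/\|\alpha\|,\qquad\zeta=u^Tz,\qquad g(t)=\exp\{-\tfrac12\omega^2\sigma^2h(\|\alpha\|t)\},\qquad V=\mathrm{Var}\,g(\zeta),$$

where $z$ is a new covariate vector and $\omega$ is held fixed. The function $g$ is monotone, with values in $[0,1]$.

**Proposition 6.** With probability at least $1-\eta$, the following holds.

(a) Under any law in $\mathcal P_0(1)$, $\|\theta\|^2\le Cr/n$.

(b) Under any alternative,

$$\theta_0^2+\|\theta\|^2\le \frac{Cr}n,\qquad|u^T\theta|\le C\Big(\frac1{\sqrt n}+\frac{\sqrt V}L\Big),\qquad \mathrm Eg(\zeta)\ge0.6,\qquad V\ge c\,\delta(h,\alpha).$$

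In addition, either $V\ge c$ or $c\le\omega\sigma\le2$.

The proof is in Appendix D. For the rest of this section we condition on the three blocks and assume these conclusions. From $4m$ further observations we form $N=2m$ pairs $(z_k,Y_k)$, $(z_k^*,Y_k^*)$. The scaled residuals are

$$U_k=\omega(Y_k-x_k^T\hat b)=\omega\xi_k-\theta_0-z_k^T\theta,$$

and $U_k^*$ is defined likewise.

### 4.1 A multiscale score test-statistic

Let $J$ be the largest integer with $p_*:=2^{-J-1}\ge r\ell/n$, and define $t_j$ by $\bar\Phi(t_j)=2^{-j-1}$, $0\le j\le J$. The points $\pm t_j$ divide the line into $2J+2\le3L$ cells $I$, with normal probabilities $p_I\ge p_*$. Let $\mathcal W$ be a $1/L$-net of the unit sphere with at most $(3L)^r\le e^{2r\ell}$ points. For $w\in\mathcal W$, the vector $A(w)$ has coordinates

$$A_I(w)=\frac1{\sqrt{mp_I}}\sum_{k=1}^m(\cos U_k-\cos U_k^*)\,1\{w^Tz_k\in I\}.$$

The vector $B(w)$ is defined in the same way from $k=m+1,\dots,2m$. Set

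$$T_1=\max_{w\in\mathcal W}A(w)^TB(w).$$

**Proposition 7.** There is $C_1$ such that the event $T_1>C_1n\psi_1$ has probability at most $\eta$ under $\mathcal P_0(1)$, and at least $1-\eta$ under any alternative with $V\ge C\psi_1$.

The proof is in Appendix E.

### 4.2 A paired version of Koenker's test-statistic

Let $\bar z_k=(z_k+z_k^*)/\sqrt2$ and $c_k=\cos(U_k-U_k^*)$, and set

$$T_2=\Big\|\sum_{k=1}^Nc_k\bar z_k\Big\|^2\Big/\sum_{k=1}^Nc_k^2 .$$

This is a studentized quadratic form in the covariates, like $Q_{n,\beta}$. The pairing removes the effect of estimating $b$ on the null distribution.

**Proposition 8.** There is $C_2$ such that the event $T_2>r+C_2\sqrt r$ has probability at most $\eta$ under $\mathcal P_0(1)$. It has probability at least $1-\eta$ under any alternative with $M:=\mathrm E|g'(\zeta)|\ge Cr^{1/4}/\sqrt n$. This last condition holds whenever $V\ge C'\psi_2$, for a suitable $C'$.

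**Proof.** Under the null hypothesis, $c_k$ is a function of $\xi_k-\xi_k^*$ and $z_k-z_k^*$, so it is independent of $\bar z_k$. Given the $c_k$, the statistic is exactly $\chi^2_r$, or zero if they all vanish. Chebyshev's inequality gives the first claim.

Under an alternative, let $\nu=\mathrm E(c_k\bar z_k)$ and write

$$(T_2-r)\sum_k c_k^2=\sum_{k\ne l}c_kc_l\bar z_k^T\bar z_l+\sum_kc_k^2(\|\bar z_k\|^2-r).$$

Since $\mathrm E(c_k^2\bar z_k\bar z_k^T)\preceq I_r$, the first sum has mean $N(N-1)\|\nu\|^2$ and variance at most $4N^3\|\nu\|^2+2N^2r$. The second has mean absolute value at most $N\sqrt{2r}$. As $\sum c_k^2\le N$, the test rejects with probability at least $1-\eta$ once $n\|\nu\|^2\ge C\sqrt r$.

Put $a=u^T\theta$, and let $\zeta^*$ be an independent copy of $\zeta$. Integrating out the errors and the directions orthogonal to $u$ gives

$$u^T\nu=\sqrt2\,e^{a^2-\|\theta\|^2}\,\mathrm E\big[\zeta g(\zeta)g(\zeta^*)\cos(a(\zeta-\zeta^*))\big].$$

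Gaussian integration by parts turns the expectation into $\mathrm E[g'(\zeta)g(\zeta^*)\cos(a(\zeta-\zeta^*))]$, because the sine term vanishes by antisymmetry. Since $a^2\le C/L^2$, for $|t|\le2\sqrt L$ we have

$$\mathrm E[g(\zeta^*)\cos(a(t-\zeta^*))]\ge0.6-a^2(t^2+1)/2\ge1/2 .$$

Also, $g'$ has constant sign and $\int_{|t|>2\sqrt L}|g'|\varphi\le n^{-2}$. Hence $\|\nu\|\ge M/2-2n^{-2}$, which gives the second claim.

For $\tau>0$, let $\zeta_\tau$ be $\zeta$ clipped to $[-\tau,\tau]$. Then $|g(\zeta_\tau)-g(0)|\le M/\varphi(\tau)$, and

$$\mathrm E\{g(\zeta)-g(\zeta_\tau)\}^2\le\mathrm E|g(\zeta)-g(\zeta_\tau)|=\int_{|t|>\tau}\bar\Phi(|t|)|g'(t)|\,dt\le M/\tau .$$

Therefore

$$V\le4\pi e^{\tau^2}M^2+2M/\tau. \tag{5}$$

Take $\tau^2=L/8$. If $M<Cr^{1/4}/\sqrt n$, then $M<Cn^{-1/4}$ and (5) yields $V\le7M/\sqrt L<7C\psi_2$. ∎

### 4.3 A test-statistic that exploits approximate normality

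Set

$$T_3=\frac1N\sum_{k=1}^N\cos\{\sqrt2(U_k-U_k^*)\}-\Big(\frac1N\sum_{k=1}^Nc_k\Big)^2 .$$

**Proposition 9.** There is $C_3$ such that the event $T_3>12\varepsilon+C_3/\sqrt n$ has probability at most $\eta$ under $\mathcal P_0(\varepsilon)$, and at least $1-\eta$ under any alternative with $V\ge C\psi_3$.

**Proof.** Let $F(\lambda)=\mathrm E\cos\{\lambda(U_k-U_k^*)\}$ and $\Delta=F(\sqrt2)-F(1)^2$. By Chebyshev's inequality, $|T_3-\Delta|\le C_3/\sqrt n$ with probability at least $1-\eta$.

Under the null hypothesis, both errors of a pair come from the normal component with probability at least $1-2\varepsilon$. Thus $|F(\lambda)-e^{-\lambda^2(\omega^2\sigma^2+\|\theta\|^2)}|\le4\varepsilon$, and $|\Delta|\le12\varepsilon$.

Under an alternative, with $a=u^T\theta$ and $g=g(\zeta)$,

$$F(\lambda)=|\mathrm Ee^{\mathrm i\lambda U_k}|^2=e^{-\lambda^2\|\theta\|^2}\big|\mathrm Eg^{\lambda^2}+d_\lambda\big|^2,\qquad d_\lambda=\mathrm E\big[g^{\lambda^2}(e^{-\mathrm i\lambda a\zeta+\lambda^2a^2/2}-1)\big].$$

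The factor in parentheses has mean zero and mean squared modulus $e^{\lambda^2a^2}-1$, and $\mathrm{Var}(g^2)\le4V$. For $\lambda^2\in\{1,2\}$ and $V\ge n^{-1/2}$, Proposition 6 then gives

$$|d_\lambda|\le C|a|\sqrt V\le CV(n^{-1/4}+L^{-1}).$$

Since $(\mathrm Eg^2)^2-(\mathrm Eg)^4=V\{\mathrm Eg^2+(\mathrm Eg)^2\}\ge0.72V$, we obtain $\Delta\ge V/2$ for large $n$. ∎

**Proof of Theorem 2.** Let $\phi^*$ reject when at least one of the three tests does. By Propositions 6–9, its size is at most $4\eta$. Suppose $\delta(h,\alpha)\ge C\psi(\varepsilon)$ with $C$ large. On the event of Proposition 6, $V$ meets the condition of the test with the smallest $\psi_j$. The type II error is therefore at most $2\eta$. ∎

## 5 Example: the multiplicative scedastic model

If the alternative is restricted to $h=\exp$, the separation rate under (1) is $\sqrt r/n$ for every $\varepsilon\in[0,1]$. This is the familiar rate for a linear mean (Ingster et al., 2010). We verify it to show that the cost of robustness in Corollary 3 comes from not knowing $h$. Write $s=\|\alpha\|$, so that $\delta(\exp,\alpha)$ is of order $\min(1,s^2)$.

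For the upper bound, use the last assertion of Proposition 6. If $V\ge c$, then (5) with $\tau=1$ gives $M\ge c$. Otherwise $M\ge\varphi(1)|g(1)-g(0)|\ge c\min(1,s)$. In both cases $M^2\ge c\delta$, so $T_2$ detects $\delta\ge C\sqrt r/n$.

For the lower bound, follow Appendix A with the standard normal null, $\alpha=su$, $u$ uniform and $s^2=c_0\sqrt r/n$. Clipping $u^Tz_i$ at $\tau=2\sqrt L$ changes the sample law by at most $2/n$ in total variation. Let $f=e^{s\zeta_\tau}-1$, and let $\tilde f$ correspond to a second direction, whose inner product with $u$ is $t$. Split $f$ into its odd and even parts. The cross terms vanish, and the Hermite expansion bounds the correlation of the odd parts by $|t|$. Thus $\mathrm Ef\tilde f\le Cs^2|t|+Cs^4$, while $\mathrm Ef^2\tilde f^2\le Cs^4$. We have $ns^4\to0$, and $(1-y)^{-1/2}\le1+y/2+y^2$ for $|y|\le1/2$. By (6) and (9) below, the chi-square divergence is at most $Cc_0+o(1)$.

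For instance, take $r=n^{4/5}$. With $h=\exp$ the rate is $n^{-3/5}$ under both classical null hypotheses. With unknown monotone $h$ it is $n^{-1/2}$ under that of Breusch and Pagan, and $n^{-3/10}/\sqrt{\log n}$ under that of Koenker.

## 6 Concluding remarks

A test-statistic whose formula is free of $h$ need not have good power uniformly in $h$. The hard alternatives change the variance only in a tail of the index, where the change is weakly correlated with the covariates. With few covariates it pays to search for that tail. With many, the search is too costly, and one must rely on the weak correlation or on the shape of the error law. Outliers erode the second source of information, which explains the term $\varepsilon$.

The results assume a known Gaussian covariate law and outliers placed independently of the covariates. Power is guaranteed only at uncontaminated normal alternatives. The constants are not sharp, and $\phi^*$ is meant to establish the rate rather than for use in small samples. Other designs and contaminated alternatives remain to be studied.

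# Appendices

## A Proof of Theorem 1

Let $P_0\in\mathcal P_0(\varepsilon)$, and let $\bar P$ be a mixture of alternatives with likelihood ratios $\Lambda$ relative to $P_0$. Every test has risk at least $1-\frac12\sqrt{\chi^2}$. Here $1+\chi^2$ is the average of $\mathrm E_{P_0}\Lambda\Lambda'$ over two independent draws from the prior. We take $b=0$ and $\sigma=1$. In this appendix $C$ is an absolute constant, and $o(1)$ is uniform in $r$ and $\varepsilon$.

We use nondecreasing step functions $h$ with values in $[1,3/2]$ and jumps at positive points. To meet Definition 2, replace each $1\{y>\tau\}$ by $\bar\Phi(k(\tau-y))$ and divide $h$ by its value at zero. For fixed $n$, as $k\to\infty$, dominated convergence shows that $\delta$ converges and that $\Lambda$ converges in $L^2(P_0)$. All the bounds therefore transfer with an arbitrarily small loss.

The direction $\alpha=u$ is uniform on the unit sphere, and $t=u^Tu'$ for two independent draws. The density of $t$ is proportional to $(1-t^2)^{(r-3)/2}$. The substitution $1-t^2=(1-y^2)(1-w^2)$ in its tail integral gives

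$$P(|t|\ge y)\le(1-y^2)^{(r-1)/2}\le(1-y^2)^{r/4}\le e^{-ry^2/4},\qquad0\le y\le1. \tag{6}$$

In particular, for large $n$,

$$P(t>1-L^{-1/2})\le(2L^{-1/2})^{r/4}\le e^{-r\ell/10}. \tag{7}$$

**Case $r\ell\ge L$: a single step.** For $0<c_0\le1/20$, let

$$p=c_0\min\{r\ell/n,\psi_2,\psi_3\},\qquad\bar\Phi(\tau)=p,\qquad h(y)=1+\tfrac121\{y>\tau\}.$$

Then $\delta=p\log^2(3/2)$ and $p\ge c_0\psi(\varepsilon)/2$. Also $c_0/n\le p\le n^{-1/4}$, so for large $n$ we have $1\le\tau^2\le3L$ and $\varphi(\tau)\le2\tau p$.

Let $\varphi_s$ be the $\mathcal N(0,s)$ density and $q=\min(p,\varepsilon)$. Under $P_0$, the errors have density $f_0=(1-q)\varphi_1+q\varphi_{3/2}$. Then $P_0\in\mathcal P_0(\varepsilon)$ and $n(p-q)^2\le c_0^2$. The likelihood ratio of one observation is

$$1+(1\{u^Tz>\tau\}-q)\,H(Y),\qquad H=(\varphi_{3/2}-\varphi_1)/f_0 .$$

Under $P_0$, $\mathrm EH=0$ and $\kappa:=\mathrm EH^2\le2(2/\sqrt3-1)<1$. Hence

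$$1+\chi^2=\mathrm E\big[1+\kappa\{K_\tau(t)+(p-q)^2\}\big]^n\le e^{c_0^2}\,\mathrm Ee^{nK_\tau(t)_+}.$$

We bound $\mathrm E(e^{nK_\tau(t)_+}-1)$ over three ranges of $t$, noting that negative values contribute nothing.

(i) For $|t|\le1/L$, formula (3) and the inequality $\tau^2/(1+y)\ge\tau^2-3$ for $|y|\le1/L$ give

$$n|K_\tau(t)|\le Cn\varphi(\tau)^2|t|\le CnLp^2|t|\le Cc_0^2\sqrt r\,|t|. \tag{8}$$

By (6), this range contributes at most $Cc_0^2$.

(ii) For $1/L<t\le1-L^{-1/2}$, inequality (4) gives

$$nK_\tau(t)\le np\cdot p^{(1-t)/2}\le r\eta_n,\qquad\eta_n=\ell e^{-\sqrt L/8}.$$

By (6), the contribution is at most $r\eta_n\exp\{r\eta_n-r/(4L^2)\}\le8L^2\eta_n=o(1)$.

(iii) For $t>1-L^{-1/2}$, we have $nK_\tau(t)\le np\le r\ell/20$. By (7), the contribution is at most $e^{-r\ell/20}=o(1)$.

Thus $\chi^2\le Cc_0^2+o(1)$, and it suffices to choose $c_0$ small in terms of $\gamma$.

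**Case $r\ell<L$: steps at many scales.** Now $P_0$ has standard normal errors, so it belongs to every $\mathcal P_0(\varepsilon)$. Let $\mathcal J$ be the set of integers $j$ with $n^{-1/2}\le4^{-j}\le n^{-1/4}$. For large $n$, $|\mathcal J|\ge L/6$. Define $\tau_j$ by $\bar\Phi(\tau_j)=4^{-j}$. Independently of $u$, draw a uniform subset $S\subset\mathcal J$ of size $s=\lfloor\sqrt{r\ell L}/60\rfloor$, and put

$$h=1+f_S,\qquad f_S(y)=n^{-1/2}\sum_{j\in S}2^j1\{y>\tau_j\}.$$

Then $0\le f_S\le2n^{-1/4}$ and $\delta\ge\mathrm Ef_S^2/4\ge s/(4n)\ge\psi_1/1000$.

For $y,y'\in(-1,1)$, direct integration gives

$$\int\varphi_{1+y}\,\varphi_{1+y'}/\varphi_1=(1-yy')^{-1/2}. \tag{9}$$

This is at most $1+yy'$ when $0\le yy'\le1/2$. Therefore $\mathrm E_{P_0}\Lambda\Lambda'\le e^{\Omega}$, where

$$\Omega=\sum_{j\in S}\sum_{l\in S'}2^{j+l}P(\zeta>\tau_j,\ \zeta'>\tau_l)$$

and $\zeta,\zeta'$ have correlation $t$.

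If $t\le1-L^{-1/2}$, then by (4) each term is at most $(4^{-j-l})^{(1-t_+)/4}\le e^{-\sqrt L/8}$. So $\Omega\le L^2e^{-\sqrt L/8}=o(1)$.

For every $t$, we have $\Omega\le\sum_{j\in S}w_j$, with $w_j=\sum_{l\in S'}2^{-|j-l|}$. These weights satisfy $w_j\le3$ and $\sum_{j\in\mathcal J}w_j\le3s$. The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). As $e^w\le1+7w$ on $[0,3]$,

$$\mathrm E_Se^{\Omega}\le(1+21s/|\mathcal J|)^s\le e^{126s^2/L}\le e^{r\ell/20}.$$

By (7), $1+\chi^2\le e^{o(1)}+e^{-r\ell/20}=1+o(1)$. ∎

## B Proof of Theorem 4

We may assume $\rho_n\ge1/n$. Take the single step of Appendix A with $p=7\rho_n$ and a fixed $u$, so that $\delta>\rho_n$ and $\tau^2\le2L$. It can be smoothed at a total variation cost below $1/n$. Couple the sample with a null sample $Y_i^0\sim\mathcal N(0,1)$ by setting $Y_i=\sqrt{3/2}\,Y_i^0$ if $u^Tz_i>\tau$, and $Y_i=Y_i^0$ otherwise.

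We first show that $(\tilde b,\tilde\sigma)\to(0,1)$ in probability for both samples. This is immediate for $\beta=0$. For $\beta>0$, the summands of $W_n$ in (2) are mixtures of indicators of the sets $\{|y-x^Tb|\le t\}$, which form a Vapnik-Chervonenkis class. Hence, for the null sample, $W_n$ converges to its expectation $W$ uniformly in $(b,\sigma)$. Changing $o_P(n)$ responses preserves this convergence.

The limiting criterion is a positive multiple of an average DPD, plus a constant. It has a unique minimum at $(0,1)$, where it is negative. Now $W\to0$ as $\sigma\to0$, uniformly in $b$, and also as $\|b\|\to\infty$ with $\sigma$ bounded. In these regions (2) is positive with probability tending to one. As $\sigma\to\infty$, (2) is uniformly $O(\sigma^{-\beta})$. So the minimizer lies in a fixed compact set with probability tending to one, and consistency follows.

With $y_i=(Y_i-x_i^Tb)/\sigma$, consider

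$$\Psi_n(b,\sigma)=\frac1n\sum_{i=1}^n\big(x_i^Ty_ie^{-\beta y_i^2/2},\ x_i^Tv_\beta(y_i)\big)^T .$$

Its first $r+2$ coordinates are the estimating equations, and its last $r$ are the tested scores. At $(0,1)$, the expected distance between the values of $\sqrt n\Psi_n$ for the two samples is at most

$$C\sqrt n\,\mathrm E\big[\|x_1\|\{1+(Y_1^0)^2\}1\{u^Tz_1>\tau\}\big]\le C\sqrt n\,p\tau\to0,$$

where $C$ depends on $r$ and $\beta$.

Near $(0,1)$, the derivatives of the summands are continuous and dominated by a polynomial in $\|x_i\|$ and $|Y_i^0|$. The same holds for $v_\beta^2(y_i)$. Since $p\to0$, the Jacobian of $\Psi_n$ and the average of $v_\beta^2(y_i)$ have the same locally uniform limits for both samples. The limiting Jacobian of the estimating equations is nonsingular. A Taylor expansion now shows that $\sqrt n(\tilde b,\tilde\sigma-1)$, and then $\sqrt n\Psi_n(\tilde b,\tilde\sigma)$, differ by $o_P(1)$ between the samples.

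The design matrix is common to both samples. Hence $R_{n,\beta}$ and $Q_{n,\beta}$ differ by $o_P(1)$ from their null values, which converge in law to $\chi^2_r$. ∎

## C Proof of Theorem 5

Use the single step and the null law of Appendix A, now with $p=c_0\min\{\psi_2,\psi_3\}$. The bounds (8) and $n(p-q)^2\le c_0^2$ remain valid.

Write $\Lambda=\prod_i(1+\lambda_i)$, where $\lambda_i=(1\{u^Tz_i>\tau\}-q)H(Y_i)$. Under $P_0$ the $\lambda_i$ are independent and centred. On expanding the product, the terms with more than $D$ factors are orthogonal to $T$, and terms with different index sets are orthogonal to each other. By the Cauchy-Schwarz inequality,

$$(\mathrm E_{\bar P}T-\mathrm E_{P_0}T)^2\le\mathrm{Var}_{P_0}T\cdot\mathrm E\sum_{k=1}^D\binom nk\kappa^k\{K_\tau(t)+(p-q)^2\}^k .$$

By (6) and (8), the range $|t|\le1/L$ contributes to the last expectation at most

$$\mathrm E\exp(c_0^2+Cc_0^2\sqrt r|t|)-1\le Cc_0^2.$$

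Elsewhere the sum is at most $n^D$, so the contribution is at most $\exp\{DL-r/(4L^2)\}\le1/n$. Choosing $c_0$ small completes the proof. ∎

## D Proof of Proposition 6

We use finitely many probability bounds, with constants chosen so that the total failure probability is at most $\eta$. Write $\omega(\check b-b)=(\check\theta_0,\check\theta^T)^T$. For a new observation, put $S=\check\theta_0+z^T\check\theta$ and $\check U=\omega\xi-S$.

By the Dvoretzky-Kiefer-Wolfowitz inequality on the second block, $P(|\check U|\le1/2)\ge0.89$. If $\hat q>0$, also $P(|\check U|\ge1/2)\ge0.09$. Thus

$$\kappa_0:=\mathrm E\cos\check U\ge0.89\cos(1/2)-0.11>0.6 .$$

By Chebyshev's inequality on the third block,

$$\theta=\check\theta+\frac{\mathrm E(z\sin\check U)+\Delta_1}{\kappa_0+\Delta_0},\qquad\|\Delta_1\|\le C\sqrt{r/n},\quad|\Delta_0|\le C/\sqrt n. \tag{10}$$

Under an alternative we also have $|u^T\Delta_1|\le C/\sqrt n$.

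**(a)** By independence, $\kappa_0\le e^{-\|\check\theta\|^2/2}$, so $\|\check\theta\|\le2$. Gaussian integration by parts gives $\mathrm E(z\sin\check U)=-\kappa_0\check\theta$. Substitution in (10) proves the claim.

**(b)** We first bound the error of $\check b$. On the first block, let

$$\Gamma(d)=\frac1{m\sigma}\sum_i\big(|\xi_i-\sigma x_i^Td|-|\xi_i|\big).$$

Given $z_i$, the mean of $(|\xi_i-\sigma x_i^Td|-|\xi_i|)/\sigma$ is nonnegative. It is at least $c\min\{(x_i^Td)^2,|x_i^Td|\}$ on the event $h(z_i^T\alpha)\le1$, which has probability at least $1/2$. Since $x_i^Td$ is normal with second moment $\|d\|^2$, we have $|x_i^Td|\ge c\|d\|$ with probability at least $3/4$. Hence $\mathrm E\Gamma(d)\ge c\|d\|^2$ for $\|d\|\le1$.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathrm E\sup_{\|d\|\le t}|\Gamma(d)-\mathrm E\Gamma(d)|\le4t\sqrt{(r+1)/m}.$$

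Take $t=C\sqrt{r/n}$, which is at most 1 for large $n$. With the required probability, $\Gamma>0$ on the sphere of radius $t$. Since $\Gamma$ is convex and $\Gamma(0)=0$, this gives $\|\check b-b\|\le C\sigma\sqrt{r/n}$.

By monotonicity,

$$0.6<\kappa_0=\mathrm E[g(\zeta)\cos S]\le\mathrm Eg(\zeta)\le\{1+g(0)\}/2 .$$

So $g(0)\ge0.2$, whence $\omega\sigma\le2$ and $\mathrm ES^2\le Cr/n$. Next, $\mathrm E(z\sin\check U)=-\mathrm E[zg(\zeta)\sin S]$ has norm at most $(\mathrm ES^2)^{1/2}$. By (10), $\theta_0^2+\|\theta\|^2\le Cr/n$.

In the direction $u$,

$$\kappa_0u^T\check\theta+\mathrm E(\zeta\sin\check U)=\mathrm E\big[g(\zeta)\{u^T\check\theta\cos S-\zeta\sin S\}\big].$$

The expression in braces has mean zero, by integration by parts, and second moment at most $Cr/n$. The right side is thus at most $C\sqrt{Vr/n}$ in absolute value. Together with (10) and (1), this gives the bound on $u^T\theta$.

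It remains to bound $V$ from below. Here $\hat q>0$ almost surely and $\mathrm ES^2=o(1)$, so $P(|\omega\xi|\ge1/4)\ge0.08$. On the other hand,

$$P(|\omega\xi|\ge1/4\mid z)\le\min\{1,-32\log g(\zeta)\}\le64\{1-g(\zeta)\}.$$

Hence $\mathrm Eg(\zeta)\le1-1/800$. As $g(0)$ is a median of $g(\zeta)$, we have $|\mathrm Eg(\zeta)-g(0)|\le\sqrt V$ and $\mathrm E\{g(\zeta)-g(0)\}^2\le2V$.

If $g(0)\ge1-1/1600$, then $V\ge1600^{-2}\ge c\delta$. Otherwise $A=\omega^2\sigma^2/2$ lies in $[1/1600,2]$. In that range, $|\exp(-Ae^y)-\exp(-A)|\ge c\min(1,|y|)$ for all real $y$. Taking $y=\log h(z^T\alpha)$ gives $V\ge c\delta$ again. ∎

## E Proof of Proposition 7

**Concentration.** We use the following consequence of Bousquet's (2002) inequality. Let $X_1,\dots,X_m$ be i.i.d. centred vectors with $\|X_k\|\le b_0$ and $\mathrm{Cov}X_k\preceq s_0^2I$. Then, with probability at least $1-e^{-x}$,

$$\Big\|\sum X_k\Big\|\le2\,\mathrm E\Big\|\sum X_k\Big\|+s_0\sqrt{2mx}+2b_0x. \tag{11}$$

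Fix $w\in\mathcal W$. Let $\mu=\mathrm EA(w)=\mathrm EB(w)$ and $f(z_k)=\mathrm E(\cos U_k\mid z_k)$. Then

$$\|\mu\|^2=m\,\mathrm{Var}\big(\mathrm E[f(z)\mid\text{cell containing }w^Tz]\big).$$

The centred summands of $\sqrt mA$ and $\sqrt mB$ satisfy the conditions of (11) with $s_0=2$ and $b_0=4/\sqrt{p_*}$. Take $x=3r\ell$, so that $mp_*\ge x/24$. Since $\mathrm E\|B-\mu\|^2\le12L$, with probability at least $1-3e^{-x}$ we have

$$\|B-\mu\|\le C(\sqrt L+\sqrt x),\qquad|\mu^T(B-\mu)|\le C\|\mu\|\sqrt x,\qquad|B^T(A-\mu)|\le C\|B\|\sqrt x .$$

The last two bounds use (11) in dimension one, the third conditionally on $B$. Now $A^TB-\|\mu\|^2=B^T(A-\mu)+\mu^T(B-\mu)$. By a union bound, with probability at least $1-3e^{-r\ell}$, every $w\in\mathcal W$ satisfies

$$\big|A^TB-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+Cn\psi_1. \tag{12}$$

**Level.** Under the null hypothesis, $|f(z)-f(0)|\le|z^T\theta|$. Hence $\|\mu\|^2\le m\|\theta\|^2\le Cr$, and (12) gives $T_1\le C_1n\psi_1$.

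**Power.** Choose $w\in\mathcal W$ at an angle $\vartheta\le2/L$ from $u$, and put $\zeta'=w^Tz$. Let $\bar g$ be the conditional mean of $g(\zeta)$ given the cell containing $\zeta'$. We claim that

$$\mathrm{Var}\,\bar g\ge(V-2p_*)/256. \tag{13}$$

By reflecting the line, and then replacing $g$ by $1-g$ if necessary, we may assume that $g$ is nondecreasing and that

$$V\le2\,\mathrm E\big[\{g(\zeta)-g(0)\}^21\{\zeta>0\}\big]=2\int_0^\infty\!\!\int_0^\infty\bar\Phi(\max(y,y'))\,dg(y)\,dg(y').$$

Define

$$\nu_j=g(t_j)-g(t_{j-1}),\qquad k(y)=\sum_{j=1}^J\nu_j1\{y>t_j\},\qquad W=\mathrm Ek(\zeta')^2=\sum_{j,l}\nu_j\nu_l\bar\Phi(t_{\max(j,l)}).$$

Since $\bar\Phi(t_{j-1})=2\bar\Phi(t_j)$ and $dg$ has mass at most 1, the double integral is at most $2W+p_*$. Hence $V\le4W+2p_*$.

For $0\le\tau\le t_J\le\sqrt{2L}$ and large $n$, formula (3) gives

$$P(\zeta\le\tau<\zeta')=K_\tau(1)-K_\tau(\cos\vartheta)\le\frac{\vartheta}{2\pi}e^{-\tau^2/2}\le C\vartheta(1+\tau)\bar\Phi(\tau)\le\tfrac14\bar\Phi(\tau).$$

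For $0\le y\le t_l$, the covariance of $1\{\zeta>y\}$ and $1\{\zeta'>t_l\}$ is therefore at least $(\frac34-\frac12)\bar\Phi(t_l)$. For all other $y$ it is nonnegative. Integrating against $dg(y)$,

$$\mathrm{Cov}(\bar g,k(\zeta'))=\mathrm{Cov}(g(\zeta),k(\zeta'))\ge\frac14\sum_{j\le l}\nu_j\nu_l\bar\Phi(t_l)\ge\frac W8 .$$

The Cauchy-Schwarz inequality gives $\mathrm{Var}\,\bar g\ge W/64$, which proves (13).

Finally, $f(z)=g(\zeta)\cos(\theta_0+z^T\theta)$, so $\mathrm E\{f(z)-g(\zeta)\}^2\le Cr/n$. Since $p_*<2r\ell/n$, inequality (13) gives $\|\mu\|^2\ge cnV-Cr\ell$. By (12), $T_1>C_1n\psi_1$ whenever $V\ge C\psi_1$ with $C$ large. ∎
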